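\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\F{{\rm F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rec}{rec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{Restatement of #1.}\itshape}{\par\medskip}

\begin{document}
\title{CaPCA: Cautious PCA with Optimal Recourse for\\ Fully Dynamic Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal subspaces serve as features in many learning pipelines, and every change of the subspace creates work downstream. Consistent low-rank approximation, introduced by Woodruff and Zhou, asks for a $(1+\eps)$-optimal rank-$k$ subspace of an evolving matrix with small total change, or recourse. When rows can be both inserted and deleted, the only bound we know of below the trivial $O(k)$ per update rests on the claim that one row moves the optimal subspace by $O(1)$. We show that this claim is false: one row can make the optimal subspace almost orthogonal to its predecessor. We then determine the optimal recourse. For matrices with $d$ columns, the amortized squared distance between consecutive subspaces is $\Theta(\min\{k,d-k,\log\frac1\eps\})$, and the amortized number of replaced dimensions is $\Theta(\min\{k,d-k,\log^2\frac1\eps\})$. One deterministic algorithm, cautious PCA (CaPCA), attains both bounds. It adapts the gap test of the MiMuon optimizer, needs no assumption on eigengaps, conditioning or entry sizes, and is accurate in all unitarily invariant norms at once. The lower bounds hold even when the updates are known in advance. We also give bounds for every single update, and we treat sliding windows, which Woodruff and Zhou left open.
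\end{abstract}

\section{Introduction}
Low-rank approximation and principal component analysis (PCA) are standard ways to extract features from data. The data rarely stay fixed: examples arrive, expire, are corrected or are withdrawn. If the features change a lot at each update, the models built on them must be retrained. Consistent algorithms address this cost by keeping a near-optimal solution at all times while changing it as little as possible. They have been studied for clustering under insertions~\cite{lv,flns}, and under both insertions and deletions~\cite{lacki}.

Woodruff and Zhou~\cite{wz} recently posed the problem for low-rank approximation, measuring recourse by the squared Frobenius distance between consecutive projectors. For insertion-only streams of bounded integer rows, they obtain total recourse $k^{3/2}\eps^{-2}$ up to logarithmic factors, and a lower bound of order $k/\eps$ times a logarithm. Their upper bound uses the fact that the optimal cost never decreases, so it does not extend to deletions. For that case they state that the exact optimum moves by only $O(1)$ under a rank-one update~\cite[Section~1.1 and Lemma~2.3]{wz}; see also~\cite[Section~7.5.2]{gemini}. They leave implicit deletions, as in the sliding window model, for future work. Theorem~\ref{th:exact} below gives a counterexample to the $O(1)$ statement. To our knowledge, this leaves no bound for the fully dynamic problem other than the trivial $O(k)$ per update.

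The stability of spectral subspaces has a long history. The Davis--Kahan theorem~\cite{dk} controls their motion by the inverse of an eigengap. When there is a gap and the perturbation has low rank, rational approximation gives much better control~\cite{bt,bcks}. Without a gap, a rank-one perturbation can have a large effect, as Krein's example~\cite{krein} and Anderson's orthogonality catastrophe~\cite{anderson} show in operator theory and physics. These results concern a single perturbation of an exact spectral subspace. They do not say how to choose approximate subspaces along an unbounded sequence of updates during which the gap may close.

Our starting point comes from optimization. Huang, Luo and Chen~\cite{mimuon} study the stability of the Muon optimizer, which orthogonalizes a momentum matrix. Their analysis pays an inverse singular value gap at every iteration. Their MiMuon optimizer therefore compares the gap with a threshold $\tau$ and orthogonalizes only when this test succeeds. We borrow this design: the spectral map is applied to an auxiliary matrix that trails the data, and only behind a gap test. Two changes are needed. First, MiMuon can fall back on a plain momentum step, whereas we must always output a subspace. When the test fails we repair the gap, and we show that moving one eigenvalue is enough. Second, the errors made by these repairs must not accumulate, so we remove them by rank-one corrections. We use no theorem of~\cite{mimuon}.

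\begin{table}[t]
\centering
\caption{\textbf{Recourse per update} under row insertions and deletions. Here $\bar k=\min\{k,d-k\}$, and every entry is capped at $O(\bar k)$.}
\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c}
\hline
\textbf{Algorithm} & \textbf{Reference} & \textbf{Squared distance} & \textbf{Replaced dimensions}\\ \hline
Exact PCA & Theorem~\ref{th:exact} & $\Theta(\bar k)$ (stated as $O(1)$ in~\cite{wz}) & $\bar k$\\ \hline
CaPCA, amortized & Theorem~\ref{th:am} & $O(\log\frac1\eps)$ & $O(\log^2\frac1\eps)$\\ \hline
CaPCA, every update & Theorem~\ref{th:wc} & $O(\log\frac{\log d}\eps)$ & $O(\log^2\frac{\log d}\eps)$\\ \hline
Any algorithm, amortized & Theorem~\ref{th:lb} & $\Omega(\log\frac1\eps)$ & $\Omega(\log^2\frac1\eps)$\\ \hline
\end{tabular}}
\end{table}

\subsection*{Contributions}
Table~\ref{tab:1} summarizes our bounds.
\begin{itemize}
\item[1)] We give a deterministic online algorithm, CaPCA, that maintains a $(1+\eps)$-optimal subspace under arbitrary insertions and deletions. On average, each update moves the subspace by $O(\log\frac1\eps)$ in squared distance and replaces $O(\log^2\frac1\eps)$ of its dimensions. These bounds depend on no other parameter.
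\item[2)] We prove matching lower bounds for all $k$, $d$ and $\eps\le\frac12$. The same construction shows that exact PCA has the largest recourse possible.
\item[3)] We obtain bounds for every single update, which are optimal when $\eps\le 1/\log d$. We also extend the amortized bounds to sliding windows without storing the window.
\end{itemize}

\section*{Notations}
Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are listed in decreasing order, and $n_+(X)$ is the number of positive eigenvalues of $X$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_\F$ and $\|\cdot\|_*$. We write $X\preceq Y$ when $Y-X$ is positive semidefinite (PSD), and $X^\dagger$ for the pseudoinverse. The orthogonal projector onto a subspace $V$ is $P_V$. Throughout, $1\le k<d$, $\bar k=\min\{k,d-k\}$ and $0<\eps\le\frac12$. All hidden constants are absolute. We use eigenvalue interlacing, Weyl's and Mirsky's inequalities, and principal angles as in~\cite{bhatia}.

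\section{Preliminaries}
\subsection{Problem Setup}
A matrix $A_t$ with $d$ columns starts empty. At each time $t=1,2,\ldots$, one row $a_t^\top$ is inserted or deleted. The Gram matrix $C_t=A_t^\top A_t$ thus satisfies
\begin{align}\label{eq:upd}
C_0=0,\qquad C_t=C_{t-1}\pm a_ta_t^\top\succeq0 .
\end{align}
Our upper bounds hold for every sequence of the form~\eqref{eq:upd}. Changing an entry or a row counts as two updates. After each update the algorithm outputs a $k$-dimensional subspace $V_t\subset\R^d$, which must be \emph{$\eps$-accurate} for $C_t$:
\begin{align}\label{eq:acc}
\|A_t-A_tP_{V_t}\|_\F^2=\tr\big(C_t(I-P_{V_t})\big)\le(1+\eps)\sum_{i>k}\lambda_i(C_t).
\end{align}

\subsection{Definition of Recourse}
\begin{definition}[\textbf{Recourse}]
For $k$-dimensional subspaces $V,V'\subset\R^d$, let
\[
\rec_\F(V,V')=\|P_V-P_{V'}\|_\F^2,\qquad \rec_0(V,V')=k-\dim(V\cap V').
\]
The total recourses up to time $T$ are $\mathcal R_\F(T)=\sum_{t=2}^T\rec_\F(V_{t-1},V_t)$ and $\mathcal R_0(T)=\sum_{t=2}^T\rec_0(V_{t-1},V_t)$.
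\end{definition}
The first measure is that of~\cite{wz}. The second is stricter, since it charges a full unit for a direction that moves at all. The nonzero singular values of $P_V-P_{V'}$ are the sines of the nonzero principal angles, each taken twice. Hence
\begin{align}\label{eq:chain}
\rec_\F(V,V')\le\|P_V-P_{V'}\|_*\le\rank(P_V-P_{V'})=2\rec_0(V,V')\le2\bar k .
\end{align}
The nuclear distance and $\rec_0$ satisfy the triangle inequality. We bound $\rec_\F$ through the nuclear distance.

\subsection{Mismatch between PSD Matrices}
Any two PSD matrices can be diagonalized by one congruence:
\begin{align}\label{eq:sim}
C=\sum_{i=1}^d\alpha_ib_ib_i^\top,\qquad D=\sum_{i=1}^d\beta_ib_ib_i^\top,
\end{align}
where $b_1,\ldots,b_d$ is a basis and $\alpha_i,\beta_i\ge0$. To see this, diagonalize $(C+D)^{-1/2}C(C+D)^{-1/2}$ on the range of $C+D$.

\begin{definition}[\textbf{Mismatch}]
Let $h_i=|\ln(\beta_i/\alpha_i)|$, with $h_i=0$ if both coefficients vanish and $h_i=\infty$ if exactly one does. Order the basis so that $h_1\ge\cdots\ge h_d$, and write $h(C,D)=(h_1,\ldots,h_d)$.
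\end{definition}
Thus $h_1(C,D)\le\rho$ means that $e^{-\rho}C\preceq D\preceq e^\rho C$. The mismatch is finite exactly when $C$ and $D$ have the same range.

\begin{lemma}\label{lem:mis}
The vector $h(C,D)$ does not depend on the choice of~\eqref{eq:sim}. Moreover:
\begin{itemize}
\item[(a)] If $C'=C\pm aa^\top\succeq0$, then $h_{i+1}(C',D)\le h_i(C,D)$ for all $i<d$.
\item[(b)] If $C,D,D'$ have the same range, then $\|h(C,D)-h(C,D')\|_1\le\|h(D,D')\|_1$.
\end{itemize}
\end{lemma}

\section{Our CaPCA Algorithm}
CaPCA keeps a \emph{shadow matrix} $D$ that is close to $C_t$ in mismatch, and outputs a top eigenspace of $D$. The shadow always has a relative gap, even when $C_t$ has none.

\begin{definition}[\textbf{Separated Pair}]
A pair $(D,V)$ is $\tau$-separated if $D\succeq0$, the $k$-dimensional subspace $V$ is spanned by eigenvectors for $\lambda_1(D),\ldots,\lambda_k(D)$, and $\lambda_k(D)\ge e^\tau\lambda_{k+1}(D)$.
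\end{definition}
This allows $\lambda_k(D)=\lambda_{k+1}(D)=0$. For $0<\tau\le1$ we set
\begin{align}\label{eq:m}
m=\lceil\log_2(5/\tau)\rceil,\qquad r=m^2+2 .
\end{align}

\begin{algorithm}[t]
\caption{\textbf{CaPCA} Algorithm}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: tolerance $\rho>0$ and gap threshold $\tau\in(0,1]$;
\STATE \textbf{Initialize}: $D=0$ and any $k$-dimensional subspace $V$;
\FOR{$t=1,2,\ldots$}
\STATE $C_t=C_{t-1}\pm a_ta_t^\top$;
\WHILE{$h_1(C_t,D)>\rho$}
\STATE Write $(C_t,D)$ as in~\eqref{eq:sim}, with the largest mismatch first;
\STATE $B=D+(\alpha_1-\beta_1)b_1b_1^\top$;
\STATE $(D,V)\leftarrow\textsc{Step}(D,V,B)$;
\ENDWHILE
\STATE \textbf{Output}: $V_t=V$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{The cautious \textsc{Step}}
\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a $\tau$-separated pair $(D,V)$ and $B=D\pm bb^\top\succeq0$;
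\STATE Compute eigenvalues $\mu_1\ge\cdots\ge\mu_d$ and orthonormal eigenvectors $v_1,\ldots,v_d$ of $B$;
\STATE $U=\spn(v_1,\ldots,v_k)$; if $\lambda_{k+1}(D)=0$, break ties so that $U\subseteq V+\spn(b)$;
\IF{$\mu_k\ge e^\tau\mu_{k+1}$}
\STATE $\tilde B=B$;
\ELSIF{$B=D+bb^\top$}
\STATE Obtain $\tilde B$ from $B$ by lowering the eigenvalue of $v_{k+1}$ to $e^{-\tau}\mu_k$;
\ELSE
\STATE Obtain $\tilde B$ from $B$ by raising the eigenvalue of $v_k$ to $e^{\tau}\mu_{k+1}$;
\ENDIF
\STATE Let $O=I$ if $\lambda_{k+1}(D)=0$, and define $O$ by~\eqref{eq:rot} otherwise;
\STATE \textbf{Return}: $(D^+,V^+)=(O\tilde BO^\top,\,OU)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} does nothing while the shadow is accurate. Otherwise it removes the largest mismatch by a rank-one correction and calls Algorithm~\ref{alg:step}. Line~4 of that algorithm is the gap test. Because $D$ had a gap, interlacing shows that a failed test can be repaired by moving a single eigenvalue.

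The eigenspace $U$ is already close to $V$ in squared distance, but all of its directions may have moved slightly. The rotation $O$ undoes the smallest of these motions. To define it, let $Q=I-P_U$ and $L=B^{1/2}(V\cap b^\perp)$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $Q$ restricted to $L$, and let $x_1,x_2,\ldots$ be a corresponding orthonormal basis of $L$ of right singular vectors. Set
\begin{align}\label{eq:rot}
Y=\sum_{i>r}\frac{(Qx_i)(P_Ux_i)^\top}{1-s_i^2},\quad Z=B^{1/2}Y(B^{1/2})^\dagger,\quad K=Z-Z^\top,\quad O=(I+K)(I-K^2)^{-1/2}.
\end{align}
We will show that $s_i\le\frac1{20}$ for $i>r$, so $Y$ is well defined. Since $K$ is skew-symmetric, $O$ is the orthogonal polar factor of $I+K$. The weights $B^{1/2}$ make the rotation small \emph{relative to $B$}, which keeps the condition number out of our bounds.

We work in exact real arithmetic. The algorithm stores $O(d^2)$ numbers, and each update and each call to \textsc{Step} uses a constant number of eigendecompositions of order at most $d$. We do not optimize running time or analyze bit complexity.

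\section{Recourse Analysis}
We first bound the effect of one call to \textsc{Step}, and then count the calls. The proofs are in Appendix~\ref{app:up}.

\begin{lemma}\label{lem:step}
Let $0<\tau\le1$, let $(D,V)$ be $\tau$-separated, and let $B=D\pm bb^\top\succeq0$. Then Algorithm~\ref{alg:step} returns a $\tau$-separated pair $(D^+,V^+)$ with
\begin{align}\label{eq:step}
\|h(B,D^+)\|_1\le2\tau,\qquad\|P_V-P_{V^+}\|_*\le3m+7,\qquad\rec_0(V,V^+)\le m^2+3 .
\end{align}
\end{lemma}

\begin{theorem}\label{th:am}
Run Algorithm~\ref{alg:main} with $\rho=\frac12\ln(1+\eps)$ and $\tau=\rho/4$ on any sequence~\eqref{eq:upd}. At every time $t$,
\begin{align}\label{eq:all}
\sigma_j(A_t-A_tP_{V_t})^2\le(1+\eps)\,\lambda_{k+j}(C_t),\qquad1\le j\le d-k .
\end{align}
In particular, $V_t$ is $\eps$-accurate. For every $T$,
\[
\mathcal R_\F(T)\le2T(3m+7)=O\Big(T\log\frac1\eps\Big),\qquad\mathcal R_0(T)\le2T(m^2+3)=O\Big(T\log^2\frac1\eps\Big).
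\]
\end{theorem}

\begin{remark}
Inequality~\eqref{eq:all} compares each singular value of the residual with that of the optimal residual. The same subspace is therefore within a factor $\sqrt{1+\eps}$ of optimal in every unitarily invariant norm. Since the algorithm is deterministic, the updates may depend on its past outputs.
\end{remark}

\begin{theorem}\label{th:wc}
Let $\rho=\frac12\ln(1+\eps)$ and $\tau=\rho/(8+4\ln d)$. Replace the while loop of Algorithm~\ref{alg:main} by two executions of its body, skipping an execution if $D=C_t$. Then~\eqref{eq:all} holds, and every update satisfies
\[
\rec_\F(V_{t-1},V_t)=O\Big(\log\frac{\log d}{\eps}\Big),\qquad\rec_0(V_{t-1},V_t)=O\Big(\log^2\frac{\log d}{\eps}\Big).
\]
\end{theorem}

\section{Lower Bound Analysis}
All our lower bounds come from one observation. For $q>1$, the matrix $\diag(1,-q,q^2,\ldots,-q^{2n-1})$ has a PSD rank-one perturbation that negates its whole spectrum. The proofs are in Appendix~\ref{app:low}.

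\begin{theorem}\label{th:exact}
For every $\gamma>0$ there are an integer matrix with $d$ columns and an integer row such that the optimal rank-$k$ subspaces $V,V'$ before and after inserting the row are unique and satisfy $\rec_\F(V,V')\ge(2-\gamma)\bar k$. If $d=2k$, both matrices can be taken to have condition number at most $2$.
\end{theorem}

\begin{remark}
By~\eqref{eq:chain}, no two $k$-dimensional subspaces are farther apart than $2\bar k$. Theorem~\ref{th:exact} thus rules out any constant bound on the motion of the optimum under one row update, even for well-conditioned data.
\end{remark}

\begin{theorem}\label{th:lb}
Let $T\ge4k$. There is a sequence of $T$ row updates on which every sequence of $\eps$-accurate subspaces has $\mathcal R_\F(T)=\Omega(T\min\{\bar k,\log\frac1\eps\})$. There is also one on which every such sequence has $\mathcal R_0(T)=\Omega(T\min\{\bar k,\log^2\frac1\eps\})$.
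\end{theorem}

\begin{remark}
Theorems~\ref{th:am} and~\ref{th:lb}, together with~\eqref{eq:chain}, show that the optimal amortized recourse is
\[
\Theta\big(\min\{k,d-k,\log\tfrac1\eps\}\big)\ \text{ for }\rec_\F,\qquad\Theta\big(\min\{k,d-k,\log^2\tfrac1\eps\}\big)\ \text{ for }\rec_0 .
\]
Knowing the future does not help. Neither does randomization: if each output is accurate with probability $2/3$, two consecutive outputs are both accurate with probability at least $1/3$, and the proof gives the same bounds in expectation.
\end{remark}

\section{Sliding Window Analysis}
In the sliding window model, one row arrives at each time and $A_t$ consists of the last $\min\{t,W\}$ rows. Deletions are implicit, since an expiring row is not shown again. We combine CaPCA with the histogram technique of~\cite{bo,bdm}. The proof is in Appendix~\ref{app:sw}.

\begin{theorem}\label{th:sw}
(a) There is a deterministic sliding window algorithm that satisfies~\eqref{eq:all} and has $\mathcal R_\F(T)=O(T\log\frac1\eps)$ and $\mathcal R_0(T)=O(T\log^2\frac1\eps)$. On integer rows with entries bounded by $\Delta$, it stores $O(d^4\eps^{-1}\log(Wd\Delta))$ numbers.

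(b) There is an absolute constant $c>0$ such that, if $W\ge6k$, $T\ge2W$ and $\eps\le c/W^2$, both lower bounds of Theorem~\ref{th:lb} hold in the sliding window model.
\end{theorem}

\section{Conclusion}
We determined the amortized recourse of fully dynamic low-rank approximation up to constant factors, both in squared distance and in replaced dimensions. Exact PCA can lose its entire subspace after one update. A shadow matrix protected by a gap test gives a $(1+\eps)$-approximation at costs $\log\frac1\eps$ and $\log^2\frac1\eps$ per update, and neither can be improved. We have not determined whether the $\log\log d$ term in Theorem~\ref{th:wc} is necessary. For sliding windows, our bounds are shown to be tight only in the range of Theorem~\ref{th:sw}(b).

\appendix

\section{Recourse Analysis}\label{app:up}

\begin{restate}{Lemma~\ref{lem:mis}}
The mismatch is well defined. (a) If $C'=C\pm aa^\top\succeq0$, then $h_{i+1}(C',D)\le h_i(C,D)$. (b) If $C,D,D'$ have the same range, then $\|h(C,D)-h(C,D')\|_1\le\|h(D,D')\|_1$.
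\end{restate}
\begin{proof}
By Sylvester's law of inertia, for every $s\ge0$,
\[
\#\{i:h_i>s\}=n_+(C-e^sD)+n_+(D-e^sC).
\]
The right side does not involve the basis, so $h$ is well defined. When $C$ is replaced by $C'$, one of the two terms increases by at most one and the other does not increase. This proves (a).

For (b), restrict to the common range, where all three matrices are positive definite. Diagonalize $D$ and $D'$ by one congruence, and let $\bar D$ have the larger of the two coefficients in each position. Then $\bar D\succeq D$ and $\bar D\succeq D'$. Let $f(X)$ be the sorted vector of logarithms of the eigenvalues of $C^{-1/2}XC^{-1/2}$. By Weyl's inequality, $f(\bar D)$ dominates both $f(D)$ and $f(D')$ entrywise. Hence
\begin{align*}
\|f(D)-f(D')\|_1&\le\|f(\bar D)-f(D)\|_1+\|f(\bar D)-f(D')\|_1\\
&=\ln\frac{\det\bar D}{\det D}+\ln\frac{\det\bar D}{\det D'}=\|h(D,D')\|_1 .
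\end{align*}
The vector $h(C,X)$ is obtained from $f(X)$ by taking absolute values, sorting and appending zeros. None of these operations increases $\ell_1$ distances.
\end{proof}

Part (b) also shows that $\|h(\cdot,\cdot)\|_1$ satisfies the triangle inequality on matrices with a common range.

The next lemma takes the place of the Davis--Kahan theorem. It uses a product of Newman's type~\cite{newman} and the fact that rational functions preserve low-rank differences~\cite{bvl}. Its first inequality is a form of the singular value decay in~\cite{bt}. We also need the second, weighted inequality.

\begin{lemma}\label{lem:decay}
In Algorithm~\ref{alg:step}, suppose that $\lambda_{k+1}(D)>0$, and let $Q=I-P_U$. For every integer $j\ge0$, the space $V\cap b^\perp$ has a subspace of codimension at most $jm+2$ on which
\[
\|Qu\|\le9^{-j}\|u\|\qquad\text{and}\qquad\|QB^{1/2}u\|\le9^{-j}\|B^{1/2}u\| .
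\]
\end{lemma}
\begin{proof}
Write $\lambda_*=\lambda_{k+1}(D)$ and $\nu=e^{\tau/2}\lambda_*$, and let $\zeta(\lambda)=(\lambda-\nu)/(\lambda+\nu)$. Since $\tanh(\tau/4)\ge\tau/5\ge2^{-m}$, the map $\zeta$ sends $[e^\tau\lambda_*,\infty)$ into $[2^{-m},1]$ and $[0,\lambda_*]$ into $[-1,-2^{-m}]$. Choose $p_i\in(2^{-i},2^{1-i})$ for $1\le i\le m$ so that
\[
R(\lambda)=\prod_{i=1}^m\frac{\zeta(\lambda)+p_i}{\zeta(\lambda)-p_i}
\]
has no pole at an eigenvalue of $D$ or $B$. If $\zeta\in[2^{-m},1]$, every factor has modulus at least $1$. Moreover, some $p_i$ is within a factor $2$ of $\zeta$, and that factor has modulus at least $3$. Replacing $\zeta$ by $-\zeta$ inverts each factor. Therefore
\begin{align}\label{eq:R}
|R|\ge3\ \text{ on }[e^\tau\lambda_*,\infty),\qquad|R|\le\tfrac13\ \text{ on }[0,\lambda_*].
\end{align}

Each factor of $R$ has the form $c+c'/(\lambda-\xi)$ with real $c,c',\xi$. By the resolvent identity, its values at $B$ and $D$ differ by a matrix of rank at most one. Telescoping over the factors gives
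\begin{align}\label{eq:rk}
\rank\big(R(B)^j-R(D)^j\big)\le jm .
\end{align}

The space $V$ is invariant under $D$, and the spectrum of $D|_V$ lies in $[e^\tau\lambda_*,\infty)$. So each $u\in V$ equals $R(D)^jw$ for a unique $w\in V$, which depends linearly on $u$. By~\eqref{eq:R},
\begin{align}\label{eq:w}
\|w\|\le3^{-j}\|u\|,\qquad\|D^{1/2}w\|\le3^{-j}\|D^{1/2}u\| .
\end{align}
On $u\in V\cap b^\perp$, impose the linear conditions
\[
u\perp v_{k+1},\qquad w\perp b,\qquad R(B)^jw=R(D)^jw .
\]
By~\eqref{eq:rk} they define a subspace of codimension at most $jm+2$. On this subspace $u=R(B)^jw$ and $u\perp v_{k+1}$, so
\[
Qu=\sum_{i\ge k+2}R(\mu_i)^j\langle v_i,w\rangle v_i .
\]
Interlacing gives $0\le\mu_i\le\lambda_*$ for $i\ge k+2$. Since $Q$ commutes with $B$, \eqref{eq:R} yields
\[
\|Qu\|\le3^{-j}\|w\|,\qquad\|QB^{1/2}u\|\le3^{-j}\|B^{1/2}w\| .
\]
Both $u$ and $w$ are orthogonal to $b$, so $\|B^{1/2}u\|=\|D^{1/2}u\|$ and $\|B^{1/2}w\|=\|D^{1/2}w\|$. Combining this with~\eqref{eq:w} proves both claims.
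\end{proof}

\begin{restate}{Lemma~\ref{lem:step}}
Algorithm~\ref{alg:step} returns a $\tau$-separated pair with $\|h(B,D^+)\|_1\le2\tau$, $\|P_V-P_{V^+}\|_*\le3m+7$ and $\rec_0(V,V^+)\le m^2+3$.
\end{restate}
\begin{proof}
Write $\lambda_i=\lambda_i(D)$.

\emph{The gap repair.} Interlacing and the gap of $D$ give
\begin{align*}
\mu_{k+2}\le\lambda_{k+1}\le e^{-\tau}\lambda_k\le e^{-\tau}\mu_k&\qquad\text{if }B=D+bb^\top,\\
\mu_{k-1}\ge\lambda_k\ge e^{\tau}\lambda_{k+1}\ge e^{\tau}\mu_{k+1}&\qquad\text{if }B=D-bb^\top,
\end{align*}
where terms with an index outside $\{1,\ldots,d\}$ are omitted. In either case $(\tilde B,U)$ is $\tau$-separated, and hence so is its rotation $(D^+,V^+)$. If the test fails, then $0<\mu_{k+1}\le\mu_k<e^\tau\mu_{k+1}$. The repair then changes one positive eigenvalue by a factor of at most $e^\tau$. Thus in all cases
\begin{align}\label{eq:rep}
\|h(B,\tilde B)\|_1\le\tau .
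\end{align}

\emph{The case $\lambda_{k+1}=0$.} Here $\range(D)\subseteq V$. The space $V+\spn(b)$ contains $\range(B)$, so it is invariant under $B$, and it has dimension $k$ or $k+1$. The choice in line~3 is therefore possible, and it gives $\rec_0(V,U)\le1$. As $O=I$, all claims follow from~\eqref{eq:chain} and~\eqref{eq:rep}.

From now on assume $\lambda_{k+1}>0$. Then $\mu_k\ge\lambda_{k+1}>0$, so $U\subseteq\range(B)$. For nonzero $u\in V\cap b^\perp$ we have $u^\top Bu=u^\top Du>0$. Hence $B^{1/2}$ maps $V\cap b^\perp$ bijectively onto $L$, and $\dim L\ge k-1$.

\emph{The size of $Y$.} By the second inequality of Lemma~\ref{lem:decay} and the min--max principle, $s_i\le9^{-j}$ whenever $i\ge jm+3$. Using $m(2/9)^m\le2/9$ and $2^{-m}\le\tau/5$, we get
\[
\sum_{i>r}s_i\le m\sum_{j\ge m}9^{-j}=\frac98\,m\,9^{-m}\le\frac\tau{20}.
\]
The vectors $Qx_i$ are pairwise orthogonal with norms $s_i$. The vectors $P_Ux_i$ are pairwise orthogonal with norms $\sqrt{1-s_i^2}$. Consequently
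\begin{align}\label{eq:Y}
Y=QYP_U,\qquad YP_Ux_i=Qx_i\ \ (i>r),\qquad\|Y\|_*=\sum_{i>r}\frac{s_i}{\sqrt{1-s_i^2}}\le\frac\tau{14}.
\end{align}
It follows that $Z=QZP_U$ and $\|Z\|_*\le\sqrt{\mu_{k+1}/\mu_k}\,\|Y\|_*\le\tau/14$. The symmetric matrix $K^2=-Z^\top Z-ZZ^\top$ preserves $U$, so
\begin{align}\label{eq:graph}
V^+=OU=(I+K)U=(I+Z)U .
\end{align}

\emph{Replaced dimensions.} For $i>r$, \eqref{eq:Y} and~\eqref{eq:graph} give
\[
B^{1/2}x_i=B^{1/2}P_Ux_i+B^{1/2}YP_Ux_i=(I+Z)B^{1/2}P_Ux_i\in V^+ .
\]
On the other hand, $B^{1/2}x_i\in B(V\cap b^\perp)=D(V\cap b^\perp)\subseteq V$. These vectors are linearly independent because the $x_i$ lie in $\range(B)$. Hence $\dim(V\cap V^+)\ge k-1-r$, that is, $\rec_0(V,V^+)\le m^2+3$.

\emph{Nuclear distance.} The sines of the principal angles between $V$ and $U$ are the singular values of $Q|_V$. By the first inequality of Lemma~\ref{lem:decay}, the $i$-th of them is at most $9^{-j}$ whenever $i\ge jm+4$. Their sum is therefore at most $3+\frac98m$. By~\eqref{eq:graph}, the tangents of the nonzero principal angles between $U$ and $V^+$ are the nonzero singular values of $Z$. Thus
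\[
\|P_V-P_{V^+}\|_*\le2\big(3+\tfrac98m\big)+2\|Z\|_*\le3m+7 .
\]

\emph{Mismatch.} The matrices $Y$, $Z$ and $K$ vanish on $\ker B$ and map into $\range(B)$. So $O$ is the identity on $\ker B$, and we may restrict to $\range(B)$, where $B$ is invertible. There,
\[
\hat K:=B^{-1/2}KB^{1/2}=Y-B^{-1}Y^\top B,\qquad\|\hat K\|_*\le\Big(1+\frac{\mu_{k+1}}{\mu_k}\Big)\|Y\|_*\le\frac\tau7,
\]
where we used $Y^\top=P_UY^\top Q$. We have $O=\varphi(K)$ for $\varphi(z)=(1+z)(1-z^2)^{-1/2}$. The Taylor series of $\varphi$ has constant term $1$ and all coefficients in $[0,1]$, and $\|K\|_2<1$. Hence $G:=B^{-1/2}OB^{1/2}=\varphi(\hat K)$ satisfies
\[
\|G-I\|_*\le\sum_{j\ge1}(\tau/7)^j\le\tau/6 .
\]
Mirsky's inequality gives $\sum_i|\sigma_i(G)-1|\le\tau/6$. Now $B^{-1/2}(OBO^\top)B^{-1/2}=GG^\top$, and $|\ln x|\le\frac65|x-1|$ when $|x-1|\le\frac16$. Therefore
\[
\|h(B,OBO^\top)\|_1=2\sum_i|\ln\sigma_i(G)|\le\tau .
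\]
Finally, $h(OBO^\top,D^+)=h(B,\tilde B)$. By~\eqref{eq:rep} and the triangle inequality, $\|h(B,D^+)\|_1\le2\tau$.
\end{proof}

Tracking a matrix by low-rank corrections of an estimate is also used for Hessians in~\cite{fednl}. Here we count the corrections with a truncated potential, so that an update of any magnitude costs one unit.

\begin{restate}{Theorem~\ref{th:am}}
With $\rho=\frac12\ln(1+\eps)$ and $\tau=\rho/4$, Algorithm~\ref{alg:main} satisfies~\eqref{eq:all}, $\mathcal R_\F(T)\le2T(3m+7)$ and $\mathcal R_0(T)\le2T(m^2+3)$, where $m=O(\log\frac1\eps)$.
\end{restate}
\begin{proof}
The initial pair is $\tau$-separated, and Lemma~\ref{lem:step} preserves this property. For the current Gram matrix $C$ and shadow $D$, define
\[
\Psi=\sum_{i=1}^d\min\{h_i(C,D),\rho\}\ge0 .
\]
Initially $\Psi=0$. By Lemma~\ref{lem:mis}(a), an update of $C$ raises $\Psi$ by at most $\rho$. All mismatches are finite before the update, so at most one is infinite after it.

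Consider one execution of the loop body. The matrix $B$ is PSD, and $h(C,B)$ is obtained from $h(C,D)$ by replacing the largest entry with zero and sorting. This lowers $\Psi$ by $\rho$ and leaves all entries finite. By Lemma~\ref{lem:step}, the matrices $C$, $B$ and $D^+$ then have the same range. By Lemma~\ref{lem:mis}(b), passing from $B$ to $D^+$ raises $\Psi$ by at most $2\tau=\rho/2$.

Each execution thus lowers $\Psi$ by at least $\rho/2$. So every loop terminates, and the first $T$ updates cause at most $2T$ calls to \textsc{Step}. The recourse bounds follow from~\eqref{eq:step}, the triangle inequality and~\eqref{eq:chain}. Since $\tau\ge\eps/10$, we have $m\le\lceil\log_2(50/\eps)\rceil$.

When the loop ends, $e^{-\rho}C_t\preceq D\preceq e^\rho C_t$. With $Q_t=I-P_{V_t}$ we obtain
\[
\sigma_j(A_tQ_t)^2=\lambda_j(Q_tC_tQ_t)\le e^\rho\lambda_j(Q_tDQ_t)=e^\rho\lambda_{k+j}(D)\le e^{2\rho}\lambda_{k+j}(C_t).
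\]
This is~\eqref{eq:all}, and summing over $j$ gives~\eqref{eq:acc}.
\end{proof}

\begin{restate}{Theorem~\ref{th:wc}}
With $\tau=\rho/(8+4\ln d)$ and two corrections per update, \eqref{eq:all} holds, and each update has $\rec_\F=O(\log\frac{\log d}\eps)$ and $\rec_0=O(\log^2\frac{\log d}\eps)$.
\end{restate}
\begin{proof}
The recourse bounds follow from Lemma~\ref{lem:step} and~\eqref{eq:chain}. For~\eqref{eq:all}, it suffices to show that $h_1(C_t,D)\le\rho$ after each round. We use the harmonic analysis of the game in which the fullest cup is emptied, as in~\cite{ds}. Let $S_j$ be the sum of the $j$ largest mismatches at the end of a round. We claim that
\begin{align}\label{eq:cup}
S_j\le4\tau j\Big(1+\sum_{i=j}^{d-1}\frac1i\Big),\qquad1\le j\le d .
\end{align}
This holds initially. Suppose it holds before an update. By Lemma~\ref{lem:mis}(a), after the update and the removal of the largest mismatch, the mismatch vector is entrywise at most the old one. By Lemmas~\ref{lem:mis}(b) and~\ref{lem:step}, the sums after the first call to \textsc{Step} satisfy $S_j'\le S_j+2\tau$.

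The second correction removes the largest entry again. For $j<d$, the $j$ largest remaining entries sum to at most $\frac j{j+1}S_{j+1}'$, and all remaining entries sum to at most $\frac{d-1}dS_d'$. The second call adds at most $2\tau$ to each sum. The new sums thus satisfy
\[
S_j''\le\frac j{j+1}S_{j+1}+4\tau\quad(j<d),\qquad S_d''\le\frac{d-1}dS_d+4\tau .
\]
These bounds hold trivially if an execution is skipped, since the mismatch is then zero. Substituting~\eqref{eq:cup} shows that $S''$ satisfies~\eqref{eq:cup} as well. The case $j=1$ gives $h_1\le4\tau(2+\ln d)=\rho$.
\end{proof}

\section{Lower Bound Analysis}\label{app:low}
We build a finite and explicit instance of the phenomenon in~\cite{krein,anderson}. The perturbation is recovered from the two spectra by L\"owner's classical formula (see~\cite{ge}), which we rederive in our case.

\begin{lemma}\label{lem:hard}
Let $1\le n\le\bar k$, $q>1$ and $\omega\ge1$. There are a PSD matrix $C\in\R^{d\times d}$ of rank at most $2k$ and a vector $a$ with $C\succeq\frac\omega2aa^\top$, such that $C$ and $C'=C+aa^\top$ have unique optimal rank-$k$ projectors $P$ and $P'$, and:
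\begin{itemize}
\item[(i)] $\|P-P'\|_\F^2\ge2n\big(\frac{q-1}{q+1}\big)^4$;
\item[(ii)] $\sigma_{2n}(P-P')\ge\frac1ne^{-5/\ln q}$;
\item[(iii)] the projector $\hat P$ onto any $\eps$-accurate subspace for $C$ satisfies $\|\hat P-P\|_\F^2\le2\omega\eps nq^{2n}$, and likewise for $C'$ and $P'$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Negating a spectrum.} Let $z_i=(-q)^i$ for $0\le i<2n$, and let $H=\diag(z_i)$. Expand in partial fractions:
\[
F(x):=\prod_i\frac{x+z_i}{x-z_i}=1-\sum_i\frac{c_i}{x-z_i},\qquad c_i=-2z_i\prod_{j\ne i}\frac{z_i+z_j}{z_i-z_j}.
\]
The $j$-th factor of the last product is negative exactly when $j>i$. So the sign of $c_i$ is $-(-1)^i(-1)^{2n-1-i}=+1$. Put $g_i=\sqrt{c_i}$ and $H'=H+gg^\top$. The vector $y_j=(H+z_jI)^{-1}g$ satisfies
\[
(H'+z_jI)y_j=F(-z_j)\,g=0,\qquad\|y_j\|^2=\sum_i\frac{c_i}{(z_i+z_j)^2}=F'(-z_j)=\frac1{c_j},
\]
where the last equality comes from the product form of $F$. Thus $H'$ has the eigenvalues $-z_j$, with unit eigenvectors $g_jy_j$. Comparing traces gives $\|g\|^2=-2\sum_iz_i\le2q^{2n}$.

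\emph{The principal angles.} The positive eigenspace of $H$ is spanned by the even coordinates. The negative eigenspace of $H'$ is spanned by the vectors $g_jy_j$ with $j$ even. The sines of the principal angles between the two positive eigenspaces are therefore the singular values of the $n\times n$ matrix
\[
M=\Big(\frac{g_ig_j}{z_i+z_j}\Big)_{i,j\text{ even}} .
\]
It is a scaled Cauchy matrix with distinct positive nodes, so it is positive definite.

Let $\theta_l=(q^l-1)/(q^l+1)=\tanh(\frac l2\ln q)$, which increases with $l$ and is less than $1$. The ratio $|z_i+z_j|/|z_i-z_j|$ equals $\theta_{|i-j|}$ when $i-j$ is odd, and $1/\theta_{|i-j|}$ when $i-j$ is even and nonzero. Hence, for even $i$,
\begin{align}\label{eq:Mii}
M_{ii}=\frac{c_i}{2z_i}=\prod_{j\text{ odd}}\theta_{|i-j|}\prod_{j\text{ even},\,j\ne i}\theta_{|i-j|}^{-1}\ \ge\ \theta_1^2 .
\end{align}
Indeed, the indices on each side of $i$ contribute a possibly empty alternating product $\theta_1\theta_2^{-1}\theta_3\cdots$, which is at least $\theta_1$.

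Next, Cramer's rule and the Cauchy determinant formula give
\[
(M^{-1})_{ii}=\frac1{M_{ii}}\prod_{j\text{ even},\,j\ne i}\Big(\frac{z_i+z_j}{z_i-z_j}\Big)^2=\prod_{j\ne i}\theta_{|i-j|}^{-1}\le\prod_{l\ge1}\theta_l^{-2}.
\]
The function $-\ln\tanh x$ is decreasing and has integral $\pi^2/8$ over $(0,\infty)$. So $\sum_{l\ge1}-\ln\theta_l\le\pi^2/(4\ln q)$, and
\begin{align}\label{eq:Mmin}
\sigma_n(M)\ge\frac1{\tr M^{-1}}\ge\frac1n\,e^{-\pi^2/(2\ln q)}\ge\frac1n\,e^{-5/\ln q}.
\end{align}

\emph{The Gram matrices.} Let $N=2\omega q^{2n}$, and set
\[
C=2I_{k-n}\oplus(I_{2n}+H/N)\oplus0_{d-k-n},\qquad a=0\oplus(g/\sqrt N)\oplus0 .
\]
The middle blocks of $C$ and $C'$ have eigenvalues in $[\frac12,\frac32]$, with $n$ above $1$ and $n$ below $1$. Since $\|a\|^2\le1/\omega$, we have $C\succeq\frac\omega2aa^\top$. Both matrices have
\begin{align}\label{eq:gap}
\lambda_k-\lambda_{k+1}=\frac{1+q}N\ge\frac1{\omega q^{2n}},\qquad\sum_{i>k}\lambda_i\le n .
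\end{align}
The nonzero singular values of $P-P'$ are those of $M$, each taken twice. So~\eqref{eq:Mii} gives (i), and~\eqref{eq:Mmin} gives (ii).

For (iii), work in an ordered eigenbasis of $C$. There, $\sum_{i\le k}(1-\hat P_{ii})=\sum_{i>k}\hat P_{ii}=\frac12\|\hat P-P\|_\F^2$. Therefore
\[
\eps n\ge\tr\big(C(P-\hat P)\big)=\sum_{i\le k}\lambda_i(1-\hat P_{ii})-\sum_{i>k}\lambda_i\hat P_{ii}\ge\frac{\lambda_k-\lambda_{k+1}}2\|\hat P-P\|_\F^2 ,
\]
and~\eqref{eq:gap} gives the claim. The same argument applies to $C'$.
\end{proof}

\begin{restate}{Theorem~\ref{th:exact}}
One integer row can move the unique optimal subspace of an integer matrix by $\rec_\F\ge(2-\gamma)\bar k$. If $d=2k$, both condition numbers can be at most $2$.
\end{restate}
\begin{proof}
Apply Lemma~\ref{lem:hard} with $n=\bar k$, $\omega=1$ and $q$ so large that the bound in (i) exceeds $(2-\gamma)\bar k$. Take the matrix $C^{1/2}$ and the row $a^\top$. If $d=2k$, only the middle block is present, so both condition numbers are at most $\sqrt3$. Both gaps are positive, so the optimal projectors depend continuously on the entries. We may thus replace the entries by close rational numbers and clear denominators.
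\end{proof}

\begin{lemma}\label{lem:pair}
There is an absolute constant $c>0$ with the following property. Let $\omega\ge1$ and $\delta=\omega\eps\le c$. For one choice of $(n,q)$ in Lemma~\ref{lem:hard}, all $\eps$-accurate subspaces $V$ for $C$ and $V'$ for $C'$ satisfy $\rec_\F(V,V')=\Omega(\min\{\bar k,\log\frac1\delta\})$. For another choice, they satisfy $\rec_0(V,V')=\Omega(\min\{\bar k,\log^2\frac1\delta\})$.
\end{lemma}
\begin{proof}
Choose $c$ small enough that both values of $n$ below are at least $1$.

First take $q=3$ and the largest $n\le\bar k$ with $256\,\delta\,9^n\le1$. By (i), $\|P-P'\|_\F\ge\sqrt{n/8}$. By (iii), $\|P_V-P\|_\F$ and $\|P_{V'}-P'\|_\F$ are at most $\frac14\sqrt{n/8}$. Hence $\rec_\F(V,V')\ge n/32$.

Next take the largest $n\le\bar k$ with $9\,\delta\,e^{15\sqrt n}\le1$, and let $q=e^{1/\sqrt n}$. Since $n\le e^{\sqrt n}$, parts (ii) and (iii) give
\[
\|P_V-P\|_2+\|P_{V'}-P'\|_2\le\sqrt{8\delta e^{3\sqrt n}}<e^{-6\sqrt n}\le\sigma_{2n}(P-P').
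\]
By Weyl's inequality, $P_V-P_{V'}$ has rank at least $2n$. By~\eqref{eq:chain}, $\rec_0(V,V')\ge n$.
\end{proof}

\begin{restate}{Theorem~\ref{th:lb}}
For $T\ge4k$, some update sequence forces $\mathcal R_\F(T)=\Omega(T\min\{\bar k,\log\frac1\eps\})$, and some update sequence forces $\mathcal R_0(T)=\Omega(T\min\{\bar k,\log^2\frac1\eps\})$.
\end{restate}
\begin{proof}
If $\eps\le c$, take the appropriate pair $(C,a)$ from Lemma~\ref{lem:pair} with $\omega=1$. Insert at most $2k$ rows with Gram matrix $C$, and then insert and delete $a^\top$ alternately. At least $T/2$ updates switch between $C$ and $C'$, and Lemma~\ref{lem:pair} applies to each.

If $\eps>c$, a constant lower bound per switch suffices. Use $C=I_k\oplus0$ and $a=10e_{k+1}$. The only accurate subspace for $C$ is $V=\spn(e_1,\ldots,e_k)$. The optimal cost for $C'$ is $1$, so an accurate $V'$ has $100\,(1-\|P_{V'}e_{k+1}\|^2)\le\frac32$. Hence $\rec_\F(V,V')=2\tr((I-P_V)P_{V'})\ge1$ and $\rec_0(V,V')\ge1$.
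\end{proof}

\section{Sliding Window Analysis}\label{app:sw}

\begin{restate}{Theorem~\ref{th:sw}}
(a) The accuracy and asymptotic recourse bounds of Theorem~\ref{th:am} hold for sliding windows, using $O(d^4\eps^{-1}\log(Wd\Delta))$ stored numbers on integer rows bounded by $\Delta$. (b) The bounds of Theorem~\ref{th:lb} hold for sliding windows if $W\ge6k$, $T\ge2W$ and $\eps\le c/W^2$.
\end{restate}
\begin{proof}
(a) Define $\eta$ by $(1+\eta)^2=1+\eps$, and let $\Gamma_s=\sum_{i=s}^ta_ia_i^\top$ at time $t$. Following~\cite{bo,bdm}, keep checkpoints $t_1<\cdots<t_p$ and the matrices $\Gamma_{t_i}$. When $a_t$ arrives, update these matrices and append the checkpoint $t$. Then delete an interior checkpoint $t_i$ as long as some $i$ has $\Gamma_{t_{i-1}}\preceq(1+\eta)\Gamma_{t_{i+1}}$. Finally, delete $t_1$ as long as $p\ge2$ and $t_2\le t-W+1$.

The relation $\Gamma_s\preceq(1+\eta)\Gamma_{s'}$ persists when rows are appended. So any two adjacent checkpoints either are consecutive integers or satisfy this relation. The window starts at $t_1$, or strictly between $t_1$ and $t_2$. In both cases
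\begin{align}\label{eq:hist}
C_t\preceq\Gamma_{t_1}\preceq(1+\eta)C_t .
\end{align}

Run Algorithm~\ref{alg:main} with accuracy $\eta$ on $\Gamma_{t_1}$. An arrival is one rank-one update. Deleting $t_1$ subtracts the PSD matrix $\Gamma_{t_1}-\Gamma_{t_2}$, whose rank is at most $t_2-t_1$. We subtract it one spectral component at a time, and all intermediate matrices are PSD. The first checkpoint only moves forward, so $T$ arrivals cause at most $2T$ rank-one updates. The proof of Theorem~\ref{th:am} bounds the total nuclear distance and the total $\rec_0$, and skipping intermediate outputs increases neither. This gives the recourse bounds. Combining~\eqref{eq:all} for $\Gamma_{t_1}$ with~\eqref{eq:hist} gives~\eqref{eq:all} for $C_t$.

It remains to count checkpoints. From $\Gamma_{t_{i-1}}$ to $\Gamma_{t_{i+1}}$, either the rank drops or the product of the nonzero eigenvalues drops by a factor of more than $1+\eta$. For checkpoints inside the window, that product is at most $(Wd\Delta^2)^d$. It is also a positive integer, being a coefficient of the characteristic polynomial up to sign. Hence $p=O(d^2\eps^{-1}\log(Wd\Delta))$, and each checkpoint stores $O(d^2)$ numbers.

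(b) Take $(C,a)$ from Lemma~\ref{lem:pair} with $\omega=W$. Then $\delta=W\eps\le\min\{c,\sqrt\eps\}$, so $\log\frac1\delta\ge\frac12\log\frac1\eps$. Let $\ell=\lfloor(W-2k)/2\rfloor$. The matrix $C-\ell aa^\top$ is PSD and has rank at most $2k$.

The stream consists of blocks of $W$ rows. Every block starts with the same $2k$ rows, whose Gram matrix is $C-\ell aa^\top$. It continues with $\ell$ pairs of rows and ends with a zero row if needed. Each pair is $(0,a)$ in odd blocks and $(a,0)$ in even blocks. An arriving row replaces the row at the same position in the previous block. During an even block, each pair therefore takes the window's Gram matrix from $C$ to $C'$ and back to $C$. This gives $2\ell\ge W/2$ switches per two blocks, and at least $T/8$ switches in total. Lemma~\ref{lem:pair} applies to each of them.
\end{proof}

\end{document}
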